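\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\bc}{\mathbf c}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Critical scaling limit of the generalized contact process in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, integrate and fire, Kac potential,
critical fluctuations, infinitely many absorbing states, singular stochastic PDE}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
In the generalized contact process a site must be infected $k$ times before it becomes
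contagious. For a Kac potential of range $\ga^{-1}$ the hydrodynamic equations have a
transition at infection rate $\la^*=k$. We find, for every $k$, the scaling limit of the
particle system in the window $\la^*-k=O(\ga^{2/3})$, on a one-dimensional torus with order
$\ga^{-4/3}$ sites and for times of order $\ga^{-2/3}$. The initial law is a product measure
near the critical equilibrium, with a strictly positive profile of contagious sites. The limit
is a system of stochastic PDEs in which the contagious density is coupled to $k-1$ fields that
do not diffuse and are as rough as white noise. For these initial data we prove existence and
uniqueness in law, the latter by turning the system into an interface moving in a quenched
random medium. For $k=1$ it is the Mueller--Tribe equation. For $k\ge2$ it has infinitely many
absorbing states, and the laws of the contagious density for different $k$ are mutually singular.

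\section{Introduction}

A deterministic macroscopic equation describes a particle system only while fluctuations are
small. Near a critical point they are amplified, and one expects a nonlinear stochastic
equation to take its place. For Kac potentials this has been proved for the Glauber dynamics
of the Ising model \cite{BPRS,MW} and for the one-dimensional contact process. In the latter
case the critical rate is shifted by order $\ga^{2/3}$ \cite{BDS}, and Mueller and Tribe
\cite{MT} showed that in a window of this size the density of infected sites converges to the
solution of
\begin{equation}\label{MT}
\partial_tw=Dw''+\theta w-w^2+\sqrt{2w}\,\xi ,
\end{equation}
where $\xi$ is space-time white noise. See \cite{GY,LXY} for recent particle approximations of
other scalar equations.

Here we treat the generalized contact process of Chariker, De Masi, Lebowitz and Presutti
\cite{CDLP}. Each site has a potential in $\{0,\dots,k\}$. A site at $k$ is contagious: it raises
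the potentials of other sites, one unit at a time, until it is reset to $0$. The model is a
discrete version of a network of integrate-and-fire neurons, and $k=1$ is the contact process.
Its hydrodynamic equations were derived in \cite{CDLP} and analyzed in \cite{CL}. They have an
active stationary state exactly when $\la^*>k$, with contagious density $1-k/\la^*$. Once
$\la^*$ is measured in units of $k$, this density does not depend on $k$ at all. One may then ask
whether the subthreshold states matter at the transition, or average out and leave \eqref{MT}.

We show that they matter, and we find the equation which replaces \eqref{MT}. On the critical
time scale each site is infected only a number of times of order one, so the subthreshold
potentials have no time to average. Their Gaussian fluctuations act on the contagious density
as a white noise potential. This potential is renewed where there is activity and is frozen
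where there is none. The outcome is the system \eqref{spde} below. We prove that it is well
posed (Theorem \ref{thm:wp}), that it is the limit of the particle system (Theorem
\ref{thm:conv}), and that $k$ can be read from a single path of the contagious density (Theorem
\ref{thm:sing}). All three results are on a one-dimensional torus, with a strictly positive
initial contagious profile.

Langevin equations which couple the activity to a frozen field are the standard description in
physics of transitions with infinitely many absorbing states \cite{MGDL,VDMZ}. We know of no
earlier rigorous derivation of a singular equation of this type. The closest rigorous result is
the rough super-Brownian motion of Perkowski and Rosati \cite{PR}. There the white noise potential
is static and is not affected by the particles, so that the branching property is preserved. In
our case the potential is produced by the activity and the branching property is lost. Pathwise
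uniqueness with respect to $\xi$ is not a promising substitute: according to \cite{NU} it fails
already for super-Brownian motion.

Our proof uses the total input received at a point as the time variable at that point. This
variable was used in \cite{CL} to solve the spatially uniform hydrodynamic equations. Le Doussal
and Wiese \cite{LW} used it to map, formally, the Langevin equation of sandpiles to an interface in
a random medium; see also \cite{LD} for super-Brownian motion. We make such a map rigorous. We
also borrow Dawson's change of measure \cite{Da}, Middleton's no-passing rule for interfaces
\cite{Mi}, and Dudley's continuity of white noise over sets with smooth boundaries \cite{Du}.
Deducing uniqueness from monotonicity and absolute continuity of the disorder is an idea familiar
from random field models \cite{AW}.

Section \ref{sec:model} contains the model and the results. In Section \ref{sec:aux} we introduce
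the interface equation, and in Section \ref{sec:real} we use it to prove uniqueness. Sections
\ref{sec:est} and \ref{sec:proof} prove convergence, and Section \ref{sec:k} the dependence on $k$.
Section \ref{sec:ext} gives an extension. Two technical lemmas are proved in the appendices.

\section{The model}\label{sec:model}

We fix integers $k,L\ge1$ and $\theta\in\mathbb R$. The scaling parameter is an integer
$n\to\infty$, and
\[
\ga=n^{-3/2},\qquad \eps=n^{-1/2},\qquad \la^*=k(1+\theta/n).
\]

\head{The macroscopic region.}
This is the torus $\Om=\mathbb R/L\mathbb Z$. An arc is a set $I=(x,x']$ of length $|I|\le L$,
and $\delta_If=f(x')-f(x)$. The dyadic arcs of generation $j$ are the arcs
$(lL2^{-j},(l+1)L2^{-j}]$. A prime on a field denotes its derivative in $x$.

\head{The microscopic region.}
The sites form the torus $\mathbb Z/Ln^2\mathbb Z$. We place the site $z$ at the point
$x=z/n^2$ of $\Om$, and call $\Om_n$ the set of these points.

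\head{The Kac potential.}
Let $J$ be a smooth, even, compactly supported probability density on $\mathbb R$, and let
$D=\frac12\int r^2J(r)\,dr$. We set $J_\ga(z,z')=a_\ga\ga J(\ga(z-z'))$, where
$a_\ga=1+O(\ga)$ normalizes $J_\ga(z,\cdot)$ to a probability.

\head{The time evolution.}
The dynamics is that of \cite{CDLP}. A site $z$ with potential $k$ is reset to $0$ at rate $1$.
While at $k$, it increases by one the potential of any site $z'$ below $k$, at rate
$\la^*J_\ga(z,z')$. We write $U_t(x)$ for the potential at $x\in\Om_n$ at microscopic time $nt$.

\begin{defin}\label{def:init}{\bf The initial condition.}
Let $w_0,a^0,\dots,a^{k-1}$ be smooth functions on $\Om$ with $w_0>0$ and $w_0+\sum_ia^i=0$.
The variables $U_0(x)$ are independent, with
\[
P[U_0(x)=k]=\frac{w_0(x)}n,\qquad P[U_0(x)=i]=\frac1k+\frac{a^i(x)}n\quad(i<k).
\]
\end{defin}

For $\theta>0$ the choice $w_0=\theta$, $a^i=-\theta/k$ gives, to first order, the active
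stationary state of the hydrodynamic equations.

\head{The fields.}
Let $K(x)=\eps^{-1}J(x/\eps)$ and $\kappa=\la^*a_\ga/k$, so that $n(\kappa-1)\to\theta$. Define
\begin{equation}\label{fields}
X^n_t=\frac1n\sum_{x}\one_{U_t(x)=k}\,\delta_x,\qquad w^n_t=\kappa K*X^n_t,\qquad
u^{n,i}_t=\frac1n\sum_x\Big(\one_{U_t(x)=i}-\frac1k\Big)\delta_x\quad(i<k).
\end{equation}
In the time variable $t$, a site $x$ below $k$ moves up at rate $kw^n_t(x)$, and a site at $k$ is
reset at rate $n$.

\head{The limit equations.}
With $\xi^0,\dots,\xi^k$ independent space-time white noises, they are
\begin{equation}\label{spde}
\begin{aligned}
&\partial_tw=Dw''+\theta w+k\,u^{k-1}w+\sqrt w\,(\xi^{k-1}-\xi^k),\\
&\partial_tu^i=k\,(u^{i-1}-u^i)\,w+\sqrt w\,(\xi^{i-1}-\xi^i),\qquad 1\le i\le k-1,\\
&w+u^0+\dots+u^{k-1}=0 .
\end{aligned}
\end{equation}
The initial values are $w_0$ and $u_0^i=a^i+\zeta^i$, where $\zeta$ is a centered Gaussian white
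noise on $\Om$ with covariance matrix $k^{-1}\delta_{ij}-k^{-2}$. For $k=1$ we have $u^0=-w$ and
recover \eqref{MT}. For $k\ge2$ there are infinitely many states with $w=0$, all absorbing.

The products $u^iw$ need a definition, since the expected spatial regularities are just below
$-\frac12$ for $u^i$ and just below $\frac12$ for $w$. We use the \emph{total input}
\[
m_t(x)=\int_0^tw_s(x)\,ds,
\]
which is smoother than $w$, and read $u^i_sw_s\,ds$ as $u^i_s\,dm_s$.

\begin{defin}\label{def:sol}{\bf Solutions.}
A solution of \eqref{spde} is an adapted process $(w,u)$, on a filtered probability space
carrying the white noises $\xi^i$, with the above initial law and the following properties.
\begin{enumerate}
\item[(i)] $w$ is nonnegative and continuous on $\Om\times[0,\infty)$. For some $\alpha>0$ and
$\nu>\frac12$, the path $t\mapsto m_t$ is locally $\nu$-H\"older in $C^{1+\alpha}(\Om)$.
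\item[(ii)] Each $t\mapsto u^i_t$ is locally $\beta$-H\"older in $H^{-1}(\Om)$, for every
$\beta<\frac12$.
\item[(iii)] The equations, integrated in time, hold in the sense of distributions. The noise
terms are the It\^o--Walsh integrals $M^i_t=\int_0^t\sqrt{w_s}\,\xi^i(ds)$, and
$\int_0^tu^i_s\,dm_s$ is the limit of its Riemann sums.
\end{enumerate}
\end{defin}

The Riemann sums converge by Young's theorem \cite{Y}, because the product
$C^1\times H^{-1}\to H^{-1}$ is continuous and the two H\"older exponents add up to more than one.

\begin{thm}\label{thm:wp}
For $w_0>0$ and $a$ as in Definition \ref{def:init}, the system \eqref{spde} has a solution
defined for all $t\ge0$, and its law is unique.
\end{thm}

\begin{thm}\label{thm:conv}
With the initial condition of Definition \ref{def:init}, $(w^n,u^n)$ converges in law to this
solution, in the Skorokhod space $\mathcal D([0,\infty);C(\Om)\times H^{-1}(\Om)^k)$.
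\end{thm}

For the last result let $h(y)=k\,P[\text{Poisson}(ky)\equiv k-1 \bmod k]$ and
\begin{equation}\label{V}
V_k(y)=2y+2\int_0^y(y-s)\,(h(s)-1)\,ds .
\end{equation}

\begin{thm}\label{thm:sing}
For the solution of Theorem \ref{thm:wp}, almost surely, for all $t$ and all dyadic arcs $I_0$,
\begin{equation}\label{QV}
\lim_{j\to\infty}\ \sum_{I\subset I_0\text{ of generation }j}(\delta_Im_t')^2
=\frac1{D^2}\int_{I_0}V_k(m_t(x))\,dx .
\end{equation}
For any $t>0$, the laws of $(w_s)_{s\le t}$ for two different values of $k$ are mutually singular.
This holds whatever the two choices of $D,\theta,w_0,a$, and also after linear changes of the units
of $w$ and of time.
\end{thm}

\section{The auxiliary equation}\label{sec:aux}

Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$, with indices modulo $k$. Define a
matrix $Q$ and a vector $\bc$ by
\[
Qe_i=k(e_{i+1}-e_i),\qquad \bc=k^{-1}(0,1,\dots,k-1).
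\]
Then $e^{yQ}$ is the transition matrix of a walk which turns around $\mathbb Z_k$ at rate $k$. On
vectors with zero sum it decays exponentially as $y\to\infty$. We have
$\bc\cdot Qz=\sum_iz_i-kz_{k-1}$, and therefore
\begin{equation}\label{g}
g_i(y):=(e^{yQ}e_i)_{k-1}=\frac1k-\bc\cdot e^{yQ}(e_{i+1}-e_i),\qquad
\frac{dg_i}{dy}=k(g_{i+1}-g_i),\qquad h=kg_0 .
\end{equation}
We merge the states $k$ and $0$ by setting
\begin{equation}\label{v}
v=u+we_0,\qquad \bM=\sum_{i<k}(e_{i+1}-e_i)M^i,\qquad M^*=\frac1k\sum_{i<k}M^i-M^k .
\end{equation}

\begin{lemma}\label{lem:equiv}
Suppose that (i) and (ii) hold and that $w+\sum_iu^i=0$. Then (iii) is equivalent to
\begin{align}
v_t&=e^{m_tQ}\Big(v_0+\int_0^te^{-m_sQ}\big(d\bM_s-Qe_0\,w_s^2\,ds\big)\Big),\label{E1}\\
w_t&=w_0+Dm_t''+\theta m_t-\int_0^tw_s^2\,ds+M^*_t-\bc\cdot(v_t-v_0).\label{E2}
\end{align}
\end{lemma}

\begin{proof}
The equations for $u^1,\dots,u^{k-1}$ are the components $1,\dots,k-1$ of
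\begin{equation}\label{E0}
v_t=v_0+\int_0^tQv_s\,dm_s+\bM_t-Qe_0\int_0^tw_s^2\,ds .
\end{equation}
The remaining component follows from the others, since both sides have zero sum. Take the scalar
product of \eqref{E0} with $\bc$, and use $\bc\cdot Qu=-w-ku^{k-1}$ and
$\bc\cdot\bM=M^*+M^k-M^{k-1}$. This shows that, given \eqref{E0}, the equation for $w$ is
equivalent to \eqref{E2}.

By the Burkholder and Kolmogorov inequalities, $\bM$ is locally $\beta$-H\"older in $H^{-1}$ for
all $\beta<\frac12$. The product rule for Young integrals, applied to multiplication by
$e^{\pm m_tQ}$, shows that \eqref{E0} and \eqref{E1} are equivalent. The Young integral against
$\bM$ in \eqref{E1} is also the It\^o integral, because both are limits of left-point sums.
\end{proof}

\head{The random medium.}
Let $B^0,\dots,B^k$ be independent white noises on $\Om\times[0,\infty)$, independent of $v_0$.
Their second coordinate $y$ stands for the total input. For an arc $I$ and a bounded measurable
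$f\ge0$ let $B^i(I,f)=B^i(\{x\in I,\ y\le f(x)\})$ and
\begin{equation}\label{W}
W(I,f)=\sum_{i<k}\int_I\int_0^{f(x)}g_i(f(x)-y)\,B^i(dx\,dy)-B^k(I,f)
-\int_I\bc\cdot(e^{f(x)Q}-1)\,v_0(dx).
\end{equation}
A signed $f$ is replaced by its positive part. These variables are jointly Gaussian, additive in
$I$, depend on $f$ only through its restriction to $I$, and vanish for $f=0$. The $g_i$ are bounded
on $[0,\infty)$ and their derivatives decay exponentially, so
\begin{equation}\label{var}
E|W(I,f)-W(I,\bar f)|^2\le C\int_I|f-\bar f|\,dx .
\end{equation}
We shall evaluate $W$ on functions which depend on $W$. The next lemma, proved in Appendix
\ref{app:W}, makes this possible. It uses only the properties just listed, so it also applies to
each $B^i(I,f)$.

\begin{lemma}\label{lem:W}
There is a version of $W(I,f)$ defined simultaneously for all dyadic $I$ and all
$f\in C^{1+\alpha}$, $0<\alpha<1$. It is additive in $I$, and if $I$ has generation $j$ then
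\begin{equation}\label{mod}
|W(I,f)-W(I,\bar f)|\le C(1+j)\,|I|^{1/2}\big(\sup_I|f-\bar f|+|I|^{1+\alpha}\big)^{1/2}.
\end{equation}
Here $C$ depends only on the realization, on $\alpha$, and on a bound for the $C^{1+\alpha}$ norms
of $f,\bar f$. On bounded subsets of $C^{1+\alpha}$, $W(I,\cdot)$ is continuous for the uniform norm.
\end{lemma}

\begin{defin}{\bf The auxiliary equation.}
An \emph{interface} on $[0,s]$ with parameter $\theta$ is a function
$m\in C([0,s];C^{1+\alpha})$, for some $\alpha>0$, such that $m_0=0$, $\partial_tm$ is continuous and
nonnegative, and for all $t\le s$ and all dyadic $I$
\begin{equation}\label{aux}
\int_I(\partial_tm_t-\theta m_t-w_0)\,dx=D\,\delta_Im'_t+W(I,m_t).
\end{equation}
\end{defin}

This is a quenched Edwards--Wilkinson equation. Its force is white in $x$ and has the regularity
of Brownian motion in the height $m$.

\begin{thm}\label{thm:aux}
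Fix $\theta$ and a smooth $w_0>0$. For almost every realization of $W$, and for every $s$, there is
at most one interface on $[0,s]$.
\end{thm}

\medskip
\centerline{Sketch of the proof of Theorems \ref{thm:wp} and \ref{thm:conv}}
\smallskip

The terms $w^2$ in \eqref{E1}--\eqref{E2} account for infections wasted on sites which are already
contagious. A single Girsanov shift of $M^0$ removes both. If we then run the noise at $x$ with the
clock $m_t(x)$, the equations become \eqref{aux}. The force in \eqref{aux} is too rough for a
Gronwall argument. However, by \eqref{mod} two interfaces feel almost the same force near a point
where they are tangent, and so interfaces with different $\theta$ are ordered. In a given medium
uniqueness can then fail only for countably many $\theta$. A change of $\theta$ is an absolutely
continuous change of the medium, so a given $\theta$ is almost surely not exceptional.

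For convergence, we use that the particle system satisfies exact analogues of
\eqref{E1}--\eqref{E2}, so that no local equilibrium statement is needed. We bound $m^n$ by showing
that the random force is sublinear in a norm of $m^n$. We then bound $w^n$ by using the time
regularity of the force and the inequality $dh/dy\ge-kh$.

\section{Time change and a realization of the solution}\label{sec:real}

\begin{lemma}\label{lem:comp}
Fix a realization for which Lemma \ref{lem:W} holds. If $m,\bar m$ are interfaces on $[0,s]$ with
parameters $\theta<\bar\theta$, then $m\le\bar m$.
\end{lemma}

\begin{proof}
At $t=0$, \eqref{aux} gives $\partial_t\bar m=w_0>0$. Hence $\bar m_t>0$ everywhere for $t>0$. Fix
$\tau\in(0,s)$ and let $z_t=\bar m_{t+\tau}-m_t$, so that $z_0>0$. Suppose that $z$ first vanishes at
time $t_0\le s-\tau$, at a point $x_0$. There $z'=0$ and $\partial_tz\le0$. Subtracting the two
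equations gives, for dyadic $I$,
\[
D\,\delta_Iz'_{t_0}=\int_I\varphi\,dx-\big[W(I,\bar m_{t_0+\tau})-W(I,m_{t_0})\big],\qquad
\varphi=\partial_tz_{t_0}-\bar\theta\,\bar m_{t_0+\tau}+\theta m_{t_0}.
\]
The function $\varphi$ is continuous, and
$\varphi(x_0)\le-(\bar\theta-\theta)\bar m_{t_0+\tau}(x_0)<0$.

Up to an endpoint, $(x_0,x_0+\rho]$ is a disjoint union of dyadic arcs of length at most $\rho$,
with at most two in each generation. On it $|z_{t_0}|\le C\rho^{1+\alpha}$. We sum over these arcs
and use \eqref{mod}:
\[
Dz'_{t_0}(x_0+\rho)=\varphi(x_0)\rho+o(\rho)+O\big(\rho^{1+\alpha/2}\log\rho^{-1}\big).
\]
This is negative for all small $\rho>0$, contradicting $z_{t_0}\ge0=z_{t_0}(x_0)$. Thus $z>0$, and
we let $\tau\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:aux}]
Fix a realization as in Lemma \ref{lem:comp}. Call a parameter exceptional if it has two different
interfaces on a common time interval. They differ at some rational point $(x,t)$, where their values
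bound a nonempty open interval. By Lemma \ref{lem:comp}, different parameters with the same $(x,t)$
give disjoint intervals. So there are only countably many exceptional parameters.

In Appendix \ref{app:W} the medium is a Borel function of a countable family $\omega$ of Gaussian
variables, defined on a Borel set $\mathcal W$ of full measure. For $A<\infty$, let
$\mathcal N_A\subset\mathcal W$ be the set where the parameter $\theta$ has two different interfaces
bounded by $A$. It is a countable union, over rational $s$ and $\alpha$, of projections of Borel
sets. Hence it is analytic, and measurable for every completed Borel probability.

For $b\in\mathbb R$ replace $B^k$ by $B^k-b\one_{y\le A}\,dx\,dy$, and call $\omega^b$ the resulting
family. This adds $b\int_I\min(f^+,A)\,dx$ to $W(I,f)$ and preserves $\mathcal W$. If
$\omega^b\in\mathcal N_A$, then $\theta+b$ is exceptional for $\omega$. By Fubini's theorem
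$P[\omega^b\in\mathcal N_A]=0$ for almost every $b$. By the Cameron--Martin theorem the laws of
$\omega^b$ and $\omega$ are equivalent. So $P[\omega\in\mathcal N_A]=0$ for every $A$.
\end{proof}

\begin{prop}\label{prop:uniq}
Any two solutions of \eqref{spde} have the same law.
\end{prop}

\begin{proof}
Take a solution, fix $T>0$ and $R>\|w_0\|_\infty$, and stop all processes at
$\sigma=T\wedge\inf\{t:\|w_t\|_\infty\ge R\}$.

\emph{Change of measure.} Define an equivalent probability by
\[
\frac{d\tilde P}{dP}=\exp\Big(k\int_0^\sigma\!\!\int_\Om w\,dM^0
-\frac{k^2}2\int_0^\sigma\!\!\int_\Om w^3\,dx\,ds\Big).
\]
Novikov's condition holds, and the law of $v_0$ is unchanged. Let
$\tilde M^0_t=M^0_t-k\int_0^tw_s^2\,ds$, and $\tilde M^i=M^i$ for $i\ge1$. Under $\tilde P$ these are
orthogonal martingale measures with intensity $w\,dx\,ds$. Define $\tilde\bM$ and $\tilde M^*$ as in
\eqref{v}, and let $\tilde N_t=v_0+\int_0^te^{-m_sQ}d\tilde\bM_s$. Since $Qe_0=k(e_1-e_0)$, equations
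\eqref{E1}--\eqref{E2} become
\begin{equation}\label{tilde}
v_t=e^{m_tQ}\tilde N_t,\qquad w_t=w_0+Dm_t''+\theta m_t+G_t^{m_t},\qquad
G^f_t:=\tilde M^*_t-\bc\cdot(e^{fQ}\tilde N_t-v_0).
\end{equation}
For fixed $t$, Kolmogorov's criterion shows that $\tilde M^i_t$, $\tilde N_t$ and $v_0$ have
continuous primitives in $x$. Thus $G^f_t(I)$ is defined by integration by parts, and is continuous
in $f\in C^1$. For deterministic $f$ it equals the corresponding stochastic integral, by the
stochastic Fubini theorem.

\emph{Change of time.} Take new independent white noises $\hat B^i$, and for
$\phi\in L^2(\Om\times[0,\infty))$ set
\begin{equation}\label{B}
B^i(\phi)=\int_0^\sigma\!\!\int_\Om\phi(x,m_s(x))\,\tilde M^i(dx\,ds)
+\hat B^i\big(\phi\,\one_{y>m_\sigma(x)}\big).
\end{equation}
Since $dm_s=w_s\,ds$, the bracket of the first term is the integral of $\phi^2$ over
$\{y\le m_\sigma(x)\}$. Given the solution, the second term is Gaussian, and its variance is the
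integral of $\phi^2$ over the complement. Integrating first over $\hat B$ and then using the
exponential martingale, we get
\[
\tilde E\Big[\exp\Big(\mathrm i\sum_jB^j(\phi_j)\Big)\Big|\mathcal F_0\Big]
=\exp\Big(-\frac12\sum_j\|\phi_j\|_2^2\Big).
\]
So the $B^i$ are independent white noises, independent of $v_0$. Let $W$ be their medium \eqref{W}.

\emph{Identification of the force.} We claim that for fixed $t$ and dyadic $I$, almost surely,
\begin{equation}\label{ident}
G^{m_t}_t(I)=W(I,m_t),\qquad \tilde M^i_t(I)=B^i(I,m_t).
\end{equation}
Let $f$ be smooth and deterministic. Insert \eqref{B} in \eqref{W} and split the time integrals at
$t\wedge\sigma$. On the event $\{m_t\le f\}$, the integrals up to that time together with the $v_0$
term equal $G^f_t(I)$, by \eqref{g}. The rest has second moment at most $C\int(f-m_t)\,dx$,
conditionally on $\mathcal F_{t\wedge\sigma}$.

Enumerate the trigonometric polynomials with rational coefficients. Let $f_\rho$ be the first one
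with $m_t\le f_\rho$ and $\|f_\rho-m_t\|_{C^{1+\alpha/2}}\le\rho$. It is
$\mathcal F_{t\wedge\sigma}$-measurable and takes countably many values. Hence
$\tilde E|W(I,f_\rho)-G^{f_\rho}_t(I)|^2\le C\rho$. Letting $\rho\to0$ and using Lemma \ref{lem:W}
gives the first identity in \eqref{ident}. The same argument gives the second.

By \eqref{tilde} and \eqref{ident}, $m$ satisfies \eqref{aux} at all rational times before $\sigma$.
By continuity it is an interface on $[0,\sigma]$.

\emph{Conclusion.} Carry out this construction for two solutions. Under the two measures
$\tilde P$ the variables $(v_0,B^0,\dots,B^k)$ have the same law, so we can couple the constructions
to make these variables equal. By Theorem \ref{thm:aux} the two processes $m$, and hence the two
processes $w$, agree up to the smaller of the stopping times. The stopping times are therefore
equal. By \eqref{ident} the $\tilde M^i$ agree. Stochastic integrals of continuous integrands are
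limits in probability of Riemann sums. So $\tilde N$, $v$ and
\[
\frac{dP}{d\tilde P}=\exp\Big(-k\int_0^\sigma\!\!\int_\Om w\,d\tilde M^0
-\frac{k^2}2\int_0^\sigma\!\!\int_\Om w^3\,dx\,ds\Big)
\]
agree as well. The stopped solutions thus have the same law under the original measures. Let
$R\to\infty$ and $T\to\infty$.
\end{proof}

\section{Probability estimates}\label{sec:est}

We return to the particle system and drop the superscript $n$. We fix $T\ge1$. Constants $C$ may
depend on $T$ and on the data, but not on $n$.

\head{The microscopic equations.}
Let $m_t=\int_0^tw_s\,ds$ and $v=u+Xe_0$. For $0\le i\le k$, let $M^i_t$ be the measure whose mass at
$x$ is $n^{-1}$ times the compensated number of jumps out of state $i$ at $x$. Define $\bM$ and $M^*$
by \eqref{v}. With $\pi=n^{-2}\sum_x\delta_x$, the martingales $M^i$ are orthogonal and
\begin{equation}\label{br}
\frac d{dt}\langle M^k(\phi)\rangle_t=X_t(\phi^2),\qquad
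\frac d{dt}\langle M^i(\phi)\rangle_t=\Big(\pi+\frac knu^i_t\Big)(w_t\phi^2)\le k\,\pi(w_t\phi^2)
\quad(i<k).
\end{equation}
The jump rates give $dv=wQ(v-Xe_0)\,dt+d\bM$. Solving this equation site by site,
\begin{equation}\label{D1}
v_t=e^{m_tQ}\Big(N_t-\int_0^te^{-m_sQ}Qe_0\,w_sX_s\,ds\Big),\qquad
N_t=v_0+\int_0^te^{-m_sQ}d\bM_s .
\end{equation}
The quantity $U/k=\one_{U=k}+\bc\cdot e_U$ increases by $1/k$ at an infection and decreases by $1$ at
a reset. Hence
\begin{equation}\label{D2}
X_t=X_0+n\,m_t\pi-n\int_0^tX_s\,ds-\int_0^tw_sX_s\,ds+M^*_t-\bc\cdot(v_t-v_0).
\end{equation}
Put $\mathcal Lf=n(K*f-f)$, $\theta_n=n(1-1/\kappa)$ and $\Theta=n(\pi-dx)$. Note that
$\theta_n\to\theta$. We identify a function $f$ with the measure $f\,dx$. Inserting \eqref{D1} in
\eqref{D2} and convolving with $\kappa K$, we obtain
\begin{equation}\label{D3}
\partial_tm_t=\mathcal Lm_t+\kappa K*F_t,\qquad F_t=X_0+\theta_nm_t+m_t\Theta+G_t-H_t,
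\end{equation}
where
\[
G_t=M^*_t-\bc\cdot(e^{m_tQ}N_t-v_0),\qquad H_t=\int_0^th(m_t-m_s)\,w_sX_s\,ds .
\]
By \eqref{g}, $h\ge0$ and $dh/dy\ge-kh$ on $[0,\infty)$. Therefore
\begin{equation}\label{H}
H_t\ge0,\qquad \partial_tH_t\ge-k\,w_tH_t .
\end{equation}
With the nonnegative kernel $p_t=\kappa e^{t\mathcal L}K$, \eqref{D3} gives
\begin{equation}\label{duh}
m_t=\int_0^tp_{t-s}*F_s\,ds .
\end{equation}

\head{Norms.}
For $0<\beta<\frac12$, a signed measure $\mu$, a path of measures $Z$ and a function $f$, let
\[
\|\mu\|_\beta=\sup_I\frac{|\mu(I)|}{(|I|+\eps)^\beta},\qquad
[Z]_\beta=\sup_{s,t}\frac{\|Z_t-Z_s\|_\beta}{(|t-s|+\eps^2)^\beta},\qquad
|f|_1=\|f\|_\infty+\|f'\|_{L^1}.
\]
In $[Z]_\beta$ the path is extended by zero to negative times. When the index is omitted,
$\beta=2/5$. We have $\|\Theta\|\le\eps$. Integration by parts gives
\begin{equation}\label{prod}
|(f\mu)(I)|\le\Big(\sup_I|f|+\int_I|f'|\Big)\sup_{I'\subset I}|\mu(I')|,\qquad\text{so}\qquad
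\|f\mu\|_\beta\le|f|_1\|\mu\|_\beta .
\end{equation}
If $\mu\ge0$, integrating $K*\mu$ over a neighborhood of $I$ gives
\begin{equation}\label{pos}
\mu(I)\le C(|I|+\eps)\,\|K*\mu\|_\infty .
\end{equation}
The following deterministic lemma is proved in Appendix \ref{app:p}.

\begin{lemma}\label{lem:p}
(a) For $0<t\le T+1$,
\[
|p_t|_1\le Ct^{-1/2},\qquad |\partial_tp_t|_1\le Ct^{-3/2},\qquad |p_t*\mu|_1\le Ct^{-4/5}\|\mu\|.
\]
(b) Let $\Psi$ be a c\`adl\`ag path of measures on $[0,T']$, $T'\le T$, with $[\Psi]\le1$. Let
$z_t=\int_0^tp_{t-s}*\Psi_s\,ds$. Then
\[
\|\partial_tz_t\|_\infty\le C,\qquad \|z_t-z_s\|_{C^{11/10}}\le C(|t-s|+\eps^2)^{11/20}.
\]
Moreover $\partial_tz_t(x)-\partial_tz_s(y)\to0$ as $|x-y|+|t-s|+\eps\to0$, uniformly in $\Psi$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $\beta<\frac12$, $q<\infty$ and $b\ge1$. Let $Z_t=\int_0^tf_s\,dM^i_s$, $t\le T$, with $f$
predictable and $|f|\le1$.
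\begin{enumerate}
\item[(a)] If $\langle Z(I)\rangle_T\le b(|I|+\eps)$ for all $I$, then $\sup_t\|Z_t\|_\beta$ has
$L^q$ norm at most $C\sqrt b$.
\item[(b)] If $\frac d{dt}\langle Z(I)\rangle_t\le b(|I|+\eps)$ for all $I$ and $t$, the same holds
for $[Z]_\beta$.
\item[(c)] $\|v_0\|_\beta$ and $\eps^{-1}\|X_0-w_0\|_\beta$ are bounded in $L^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $q$ large. The Burkholder--Rosenthal inequality says that a martingale $Y$ started at
$0$, with jumps at most $a$, satisfies
$\|\sup|Y|\|_{L^q}\le C_q(\|\langle Y\rangle^{1/2}\|_{L^q}+a)$.

Choose $j_*,l_*$ with $2^{-j_*}\asymp\eps$ and $2^{-l_*}\asymp\eps^2$. For $j<j_*$ let $\mathcal I_j$
be the dyadic arcs of generation $j$, and let $\mathcal I_{j_*}$ be all arcs of length at most
$L2^{-j_*}$. The arcs of $\mathcal I_j$ have at most $C2^{8j}$ different traces on $\Om_n$. Let
$\mathcal T_l$, $l\le l_*$, be the dyadic subintervals of $[0,T]$ of generation $l$.

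The jumps of $Z(I)$ are at most $\eps^2\le C2^{-(j+l)/2}$. So in case (b) the largest oscillation of
$Z(I)$, over $I\in\mathcal I_j$ and the intervals of $\mathcal T_l$, has $L^q$ norm at most
$C\sqrt b\,2^{(8j+l)/q}2^{-(j+l)/2}$. For large $q$ this is summable in $j,l$ after multiplication by
$2^{\beta(j+l)}$. Any arc $I$ is a disjoint union of boundedly many arcs from each $\mathcal I_j$ with
$2^{-j}\le C(|I|+\eps)$. Any $[s,t]$ is covered by two intervals of some $\mathcal T_l$ with
$2^{-l}\le C(|t-s|+\eps^2)$. This proves (b), and (a) is the same argument with $l=0$.

For (c), $v_0(I)$ and $\eps^{-1}X_0(I)$ are sums of independent terms bounded by $C\eps$, with total
variance at most $C(|I|+\eps)$. The argument for (a) applies to the centered sums. The means satisfy
$|Ev_0(I)|\le C(|I|+\eps)$ and $|EX_0(I)-\int_Iw_0|\le Cn^{-2}$.
\end{proof}

\medskip
\centerline{\em Probability estimates on $m$}

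\begin{prop}\label{prop:m}
The variables $\sup_{t\le T}\big(|m_t|_1+\|N_t\|+H_t(\Om)\big)$ are bounded in probability as
$n\to\infty$.
\end{prop}

\begin{proof}
For an integer $A\ge1$ let $S=T\wedge\inf\{t:|m_t|_1\ge A\}$. We claim that for $n\ge n(A)$
\begin{equation}\label{sub}
E\sup_{t\le S}\|G_t\|\le CA^{2/3},
\end{equation}
with $C$ independent of $A$. By \eqref{br}, and by \eqref{pos} applied to $\int_0^SX_s\,ds$, we have
$\langle M^i(I)\rangle_S\le CA(|I|+\eps)$. So $M^*$ and $v_0$ contribute at most $C\sqrt A$.

To treat $e^{m_tQ}N_t$ we introduce, for $l=1,\dots,A+2$,
\[
N^{(l)}_t=e^{lQ}v_0+\int_0^t\one_{m_s\le l}\,e^{(l-m_s)Q}\,d\bM_s .
\]
Since $dm_s=w_s\,ds$ and $e^{yQ}$ decays on vectors with zero sum, the bracket of $N^{(l)}(I)$ is at
most $C\pi(I)$, uniformly in $l$. Let $\beta'=9/20$ and
$\mathcal M=\max_l\sup_{t\le T}\|N^{(l)}_t\|_{\beta'}$. Lemma \ref{lem:mart} with $q=10$ gives
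$E\mathcal M\le CA^{1/10}$.

For $t\le S$, any arc $I$ can be cut into at most $A+1$ arcs $I_j$ with $\int_{I_j}|m_t'|\le1$. On
$I_j$ we have $l-2\le m_t\le l$ for some $l$. Since $m$ increases in time,
$e^{m_tQ}N_t=e^{(m_t-l)Q}N^{(l)}_t$ there. By \eqref{prod} and concavity,
\[
|(e^{m_tQ}N_t)(I)|\le C\mathcal M\sum_j(|I_j|+\eps)^{\beta'}
\le C\mathcal MA^{1-\beta'}(|I|+A\eps)^{\beta'}\le C\mathcal MA^{11/20}(|I|+\eps)^{2/5}
\]
for $n\ge n(A)$. As $\frac1{10}+\frac{11}{20}<\frac23$, this proves \eqref{sub}.

Let $\Gamma=\sup_{t\le S}\|X_0+m_t\Theta+G_t\|$. Then $E\Gamma\le CA^{2/3}$ for large $n$.
Integrating \eqref{D3} over $\Om$ gives, for $t\le S$,
\[
\frac1\kappa\frac d{dt}\int m_t\,dx+H_t(\Om)\le C\Gamma+\theta_n\int m_t\,dx .
\]
Both terms on the left are nonnegative. By Gronwall's lemma $\int m_t\,dx+H_t(\Om)\le C\Gamma$. Now
\eqref{duh} and Lemma \ref{lem:p}(a) give
\[
|m_t|_1\le C\Gamma\int_0^t\big((t-s)^{-4/5}+(t-s)^{-1/2}\big)\,ds\le C\Gamma,\qquad t\le S.
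\]
Hence $P[S<T]\le P[C\Gamma\ge A]\le CA^{-1/3}$. This bounds $|m_t|_1$ and $H_t(\Om)$. Finally, Lemma
\ref{lem:mart}(a),(c) bounds $E\sup_{t\le S}\|N_t\|$ by a constant depending on $A$.
\end{proof}

\medskip
\centerline{\em Probability estimates on $w$}
\smallskip

We use the singular Gronwall lemma \cite[Lemma 7.1.1]{He}: if a bounded $d\ge0$ satisfies
$d(t)\le a+b\int_0^t(t-s)^{-r}d(s)\,ds$ on $[0,T]$, with $0\le r<1$, then $d\le C(b,r,T)\,a$.

\begin{prop}\label{prop:w}
The variables $\sup_{t\le T}\|w_t\|_\infty$ and $[F-w_0]$ are bounded in probability. So are
$[M^i]_\beta$ and $[N-v_0]_\beta$, for every $\beta<\frac12$.
\end{prop}

\begin{proof}
Let $\mathcal G$ be the event where the variable in Proposition \ref{prop:m} and
$\eps^{-1}\|X_0-w_0\|$ are both less than $A$. Its probability is close to one for large $A$, and on it
$S=T$. Constants may now depend on $A$, but not on the number $R\ge1$. Let
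$\sigma=S\wedge\inf\{t:\|w_t\|_\infty\ge R\}$, and compute the seminorms $[\,\cdot\,]$ up to time
$\sigma$. By \eqref{br}, \eqref{pos} and Lemma \ref{lem:mart}(b),
\[
Y:=1+[N-v_0]+\sum_i[M^i]\quad\text{satisfies}\quad EY\le C\sqrt R .
\]
We argue on $\mathcal G$. Write $F=w_0+\Phi-H$, and set $m$ and $\Phi$ equal to zero at negative
times. We have $\|\Phi_0\|\le A\eps$ and $|e^{m_tQ}-e^{m_sQ}|_1\le C|m_t-m_s|_1$. So \eqref{prod} gives
\begin{equation}\label{Phi}
\|\Phi_t-\Phi_s\|\le C|m_t-m_s|_1+CY(|t-s|+\eps^2)^{2/5},\qquad s,t\le\sigma .
\end{equation}

Fix $\tau\in(0,T]$ and let $d(t)=|m_{t+\tau}-m_t|_1$ for $-\tau\le t\le\sigma-\tau$. The measures
$w_0-H_s$ have bounded total variation. By the first two bounds of Lemma \ref{lem:p}(a), their
contribution to $d(t)$ through \eqref{duh} is at most $C\tau^{1/2}$. The contribution of $\Phi$ to
$m_{t+\tau}-m_t$ is $\int_{-\tau}^tp_{t-s}*(\Phi_{s+\tau}-\Phi_s)\,ds$. Hence
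\[
d(t)\le CY(\tau+\eps^2)^{2/5}+C\int_{-\tau}^t(t-s)^{-4/5}d(s)\,ds .
\]
It follows that $d\le CY(\tau+\eps^2)^{2/5}$, and by \eqref{Phi} that $[\Phi]\le CY$.

We now differentiate \eqref{duh} in $t$. The term with $w_0$ gives $p_t*w_0$, and the term with
$\Phi$ is bounded by Lemma \ref{lem:p}(b). By \eqref{H}, the term with $H$ gives
\[
-\int_0^tp_{t-s}*\partial_sH_s\,ds\le k\int_0^tp_{t-s}*(w_sH_s)\,ds .
\]
An upper bound is all that we need, because $w\ge0$. Since $H_s(\Om)\le A$,
\[
\|w_t\|_\infty\le CY+C\int_0^t(t-s)^{-1/2}\|w_s\|_\infty\,ds,\qquad t\le\sigma .
\]
Thus $\sup_{t\le\sigma}\|w_t\|_\infty\le CY$ on $\mathcal G$, and
\[
P\Big[\mathcal G,\ \sup_{t\le T}\|w_t\|_\infty\ge R\Big]\le P[CY\ge R]\le CR^{-1/2}.
\]
This proves the bound on $w$. It also shows that $\sigma=T$ with probability close to one, so Lemma
\ref{lem:mart}(b) gives the bounds on the martingales. Finally, if $w\le R$ then by \eqref{pos}
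$\|\partial_tH_t\|$ is bounded in terms of $R$. This bounds $[H]$, and hence $[F-w_0]$.
\end{proof}

\section{Proof of Theorems \ref{thm:wp} and \ref{thm:conv}}\label{sec:proof}

By Proposition \ref{prop:uniq}, it is enough to show that $(w^n,u^n)$ is tight and that every limit
point is a solution.

\head{Tightness.}
Write \eqref{duh} as $m^n_t=\int_0^tp_s*w_0\,ds+z_t$. The first term and its time derivative are
uniformly smooth, and Lemma \ref{lem:p}(b) applies to $z$ by Proposition \ref{prop:w}. So $w^n$ is
tight in $\mathcal D([0,T];C(\Om))$, with continuous limit points. Moreover
\begin{equation}\label{mreg}
\|m^n_t-m^n_s\|_{C^{11/10}}\le C_n(|t-s|+\eps^2)^{11/20},
\end{equation}
with $C_n$ bounded in probability. Thus $m^n$ is tight in $C([0,T];C^1)$.

By \eqref{D1}, \eqref{prod}, \eqref{pos} and \eqref{mreg}, $[v^n-v^n_0]_\beta$ is bounded in
probability for all $\beta<\frac12$. We have $\|\mu\|_{H^{-1}}\le C\|\mu\|_\beta$. Also, a measure with
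$\|\mu\|_\beta\le1$ is within $C\eps^\beta$ of a fixed compact subset of $H^{-1}$, as one sees by
interpolating its primitive linearly on a grid of mesh of order $\eps$. Hence $v^n$, $N^n$ and
$M^{n,i}$ are tight as $H^{-1}$-valued paths. Their limit points are $\beta$-H\"older in time for all
$\beta<\frac12$. Finally $\|X^n_t-w^n_t\|_{H^{-1}}\le C\eps^{1/2}X^n_t(\Om)$, so $u^n=v^n-X^ne_0$ is
tight too.

\head{Identification of the limit.}
Take a subsequence along which all these processes converge jointly, for every $T$, and drop $n$ for
the limits. Property (i) follows from \eqref{mreg}. The initial law is the required one, by Lemma
\ref{lem:mart}(c) and the central limit theorem. The identity $X^n+\sum_iu^{n,i}=0$ gives the
constraint in \eqref{spde}.

By \eqref{pos}, $|w^n_t|_1\le C\eps^{-1}\|w^n_t\|_\infty$. So for smooth $\phi$ the term
$n^{-1}u^{n,i}_t(w^n_t\phi^2)$ in \eqref{br} is of order $\eps$, and
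$\langle M^{n,i}(\phi)\rangle_t\to\int m_t\phi^2\,dx$ for $0\le i\le k$. If we stop when
$\|w^n\|_\infty$ reaches $R$, all moments of these martingales are bounded. For all but countably many
$R$ this stopping commutes with the limit. Hence, in the filtration generated by the limit processes,
the $M^i(\phi)$ are continuous local martingales with
\[
\langle M^i(\phi),M^j(\psi)\rangle_t=\delta_{ij}\int_0^t\!\!\int_\Om w_s\phi\psi\,dx\,ds .
\]
We obtain white noises with $M^i=\int\sqrt w\,\xi^i$ by dividing $M^i$ by $\sqrt w$ on $\{w>0\}$ and
using independent white noises on $\{w=0\}$.

Replace the integral defining $N^n(\phi)$ by its left-point Riemann sum of mesh $\tau$. Before the
stopping time the error has second moment at most $C_R\tau^2$, uniformly in $n$. The sum is a
continuous function of $(m^n,M^n)$. Therefore $N_t=v_0+\int_0^te^{-m_sQ}d\bM_s$.

Since $w^n\to w$ uniformly and $X^n_s\to w_s\,dx$ weakly, we have $w^n_sX^n_s\to w_s^2\,dx$. Thus
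\eqref{D1} gives \eqref{E1} in the limit. In \eqref{D2}, tested against a smooth $\phi$, the two terms
of order $n$ add up to
\[
\int_0^tX^n_s(\mathcal L\phi)\,ds+\theta_n\int m^n_t\phi\,dx+(m^n_t\Theta)(\phi).
\]
Since $\mathcal L\phi\to D\phi''$ uniformly, this converges to $\int m_t(D\phi''+\theta\phi)\,dx$, and
we get \eqref{E2}. By \eqref{E2}, $w$ is locally $\beta$-H\"older in $H^{-1}$ for all $\beta<\frac12$.
So $u=v-we_0$ satisfies (ii). Lemma \ref{lem:equiv} now gives (iii). \qed

\section{Proof of Theorem \ref{thm:sing}}\label{sec:k}

We first compute the variance of the medium. Let $\Gamma_i(y)=\int_0^yg_i(s)\,ds$. Then
$\sum_i\Gamma_i=y$ and $-\bc\cdot(e^{yQ}-1)\zeta=k\sum_i\Gamma_i\zeta^i$. For a constant height $y$,
\eqref{W} gives $\operatorname{Var}W(I,y)=|I|\,V(y)$, where
\[
V(y)=y+\sum_i\int_0^yg_i(s)^2\,ds+k\sum_i\Gamma_i(y)^2-y^2 .
\]
Here $V(0)=0$ and $V'(0)=2$, with primes now denoting derivatives in $y$. By \eqref{g},
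$k(\Gamma_{i+1}-\Gamma_i)=g_i-g_i(0)$. Summation by parts on $\mathbb Z_k$ then gives
$\sum_i\Gamma_ig_i'=g_0-\sum_ig_ig_{i+1}$. Therefore
\[
V''=2k\sum_ig_ig_{i+1}+2k\sum_i\Gamma_ig_i'-2=2(h-1),
\]
that is, $V=V_k$.

Fix $A$ and let $l=\lfloor j/2\rfloor$. Consider a dyadic arc $I_1$ of generation $l$ and a height
$y\in2^{-l}\mathbb Z\cap[0,A]$. The variables $W(I,y)$, for $I\subset I_1$ of generation $j$, are
independent Gaussians with variance $|I|V_k(y)$ and mean $O(|I|)$. By exponential concentration and
the Borel--Cantelli lemma, almost surely
\[
\sum_{I\subset I_1}W(I,y)^2=|I_1|\,(V_k(y)+o(1))\qquad(j\to\infty),
\]
uniformly in $I_1$ and $y$.

Given $f\in C^{1+\alpha}$ with $0\le f\le A$, choose on each $I_1$ a height $y$ with
$|f-y|\le C2^{-l}$. By \eqref{mod}, the sum of $|W(I,f)-W(I,y)|^2$ over all $I$ of generation $j$ is
$O(j^22^{-l})$. Hence, almost surely and for all such $f$ at once,
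$\sum_{I\subset I_0}W(I,f)^2\to\int_{I_0}V_k(f)\,dx$.

In the proof of Proposition \ref{prop:uniq} we saw that, under an equivalent measure, $m$ is an
interface up to time $\sigma$. So $D\delta_Im_t'=-W(I,m_t)+O(|I|)$, and \eqref{QV} holds for
$t\le\sigma$. Let $R,T\to\infty$.

Since $w_0>0$, the values $m_s(x)$, $s\le t$, fill an interval $[0,y_0]$ with $y_0>0$. By \eqref{QV},
the path $(w_s)_{s\le t}$ determines the analytic function $D^{-2}V_k$. Now $V_1(y)=2y$, while for
$k\ge2$ formula \eqref{V} gives
\[
V_k(y)=2y-y^2+\frac{2k^k}{(k+1)!}\,y^{k+1}+O(y^{k+2}).
\]
So $k$ is determined by the degrees of the nonzero Taylor coefficients. A change of $D$ or of the
units replaces $V_k(y)$ by $aV_k(by)$ with $a,b>0$, and leaves these degrees unchanged. \qed

\section{Extensions}\label{sec:ext}

\subsection{Conserved directed percolation}
The Langevin equation proposed for stochastic sandpiles \cite{VDMZ} is, in the normalization of
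\cite{LW},
\begin{equation}\label{cdp}
\partial_tw=w''+aw-bw^2+gw\phi+\sqrt w\,\xi,\qquad\partial_t\phi=w'',
\end{equation}
with constants $a,b$ and $g>0$. Define solutions on $\Om$ as in Definition \ref{def:sol}, with (ii)
required of $w$ and $\phi$.

\begin{prop}
For smooth initial data with $w_0>0$, any two solutions of \eqref{cdp} have the same law.
\end{prop}

\begin{proof}
Let $v=w-\phi$ and $\tilde M_t=M_t+\int_0^t(aw+(g-b)w^2)\,ds$. Then $dv=-gv\,dm+d\tilde M$ and
$w_t=w_0+m_t''+v_t-v_0$. After stopping, $\tilde M$ is a martingale measure under an equivalent
probability. The time change \eqref{B} leads to \eqref{aux} with $D=1$, $\theta=0$ and
\[
W(I,f)=\int_I\int_0^{f(x)}e^{-g(f(x)-y)}B(dx\,dy)+\int_I(e^{-gf}-1)\,v_0\,dx .
\]
This medium satisfies \eqref{var}. Adding $(1+gy)\one_{y\le A}\,dx\,dy$ to $B$ adds $\int_If\,dx$ to
$W(I,f)$ when $0\le f\le A$. These are the properties of the medium used in Theorem \ref{thm:aux}, so
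that theorem and the proof of Proposition \ref{prop:uniq} apply.
\end{proof}

We do not prove existence for \eqref{cdp}.

\subsection{Open questions}
Strict positivity of $w_0$ is used only in Lemma \ref{lem:comp}, and no positivity of $w$ is needed at
later times. Uniqueness for initial profiles which vanish somewhere remains open. We have also not
treated the infinite line. In particular we do not locate the critical rate of the process on
$\mathbb Z$. Theorem \ref{thm:sing} concerns the critical window, and is compatible with large scale
critical exponents that do not depend on $k$.

\appendix

\section{White noise below a curve}\label{app:W}

We prove Lemma \ref{lem:W}. Let $\mathcal A_j$ be the set of affine functions on $(0,L]$ whose two
coefficients belong to $4^{-j}\mathbb Z\cap[-2^j,2^j]$. These sets increase with $j$ and have at most
$C2^{6j}$ elements. Let $\omega$ be the countable family of all $W(I,a)$, with $I$ dyadic and
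$a\in\bigcup_j\mathcal A_j$. Let $\mathcal W$ be the set of families which are additive in $I$, vanish at
$a=0$, and satisfy for some $C_\omega<\infty$
\begin{equation}\label{grid}
|W(I,a)-W(I,b)|\le C_\omega(1+j)\big(|I|\sup_I|a-b|\big)^{1/2}
\end{equation}
for all $j$, all $I$ of generation $j$ and all $a,b\in\mathcal A_j$. By \eqref{var}, Gaussian tails and
the Borel--Cantelli lemma, $\mathcal W$ has full measure.

Let $f\in C^{1+\alpha}$ and let $I$ have generation $j$. Round the coefficients of the tangent to $f$
at the midpoint of $I$ to get $f_I\in\mathcal A_j$. Then $\sup_I|f-f_I|\le C|I|^{1+\alpha}$, with $C$
depending on the norm of $f$. Define
\[
W(I,f)=\lim_{l\to\infty}\ \sum_{I'\subset I\text{ of generation }l}W(I',f_{I'}).
\]
By additivity and \eqref{grid}, the sums for $l$ and $l+1$ differ by at most
$C2^{l-j}(1+l)2^{-l(1+\alpha/2)}$. So the limit exists and
\[
|W(I,f)-W(I,f_I)|\le C(1+j)|I|^{1+\alpha/2}.
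\]
Together with \eqref{grid} this gives \eqref{mod}. The limit is additive in $I$ and Borel in
$(\omega,f)$. For deterministic $f$, \eqref{var} shows that the sums converge in $L^2$ to the original
variable, so we have constructed a version of it.

For continuity, cut $I$ into arcs of generation $l$ and apply \eqref{mod} to each. If
$\|f-\bar f\|_\infty\le2^{-l(1+\alpha)}$, the total is at most $C(1+l)2^{-l\alpha/2}$. \qed

\section{Estimates on the kernel}\label{app:p}

We prove Lemma \ref{lem:p}. The kernel $p_t$ is the periodization of a function on $\mathbb R$. With
$s=nt$ and $r=(t+\eps^2)^{1/2}$, this function is $r^{-1}q_s(x/r)$, where
\[
\hat q_s(\eta)=\kappa\,\hat J(\eta_s)\exp\big(-s(1-\hat J(\eta_s))\big),\qquad
\eta_s=\eta/\sqrt{1+s}.
\]
The function $\hat J$ is real, even and in the Schwartz class, and $1-\hat J(z)\ge c\min(1,z^2)$ for
some $c>0$. The function $(1+s)(1-\hat J(\eta_s))$ and its derivatives in $\eta$ grow at most
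polynomially, uniformly in $s$. So for all $j$ and $l$
\[
|\partial_\eta^j\hat q_s(\eta)|\le C(1+|\eta|)^{j}(1+|\eta_s|)^{-l}e^{-cs\min(1,\eta_s^2)}
\le C'(1+|\eta|)^{j-l}.
\]
Thus the $q_s$ are bounded in the Schwartz class. Likewise $\partial_tp_t$ is the periodization of
$r^{-3}\tilde q_s(x/r)$, where $\tilde q_s$ has Fourier transform $-(1+s)(1-\hat J(\eta_s))\hat q_s$ and
is bounded in the Schwartz class. This gives the first two bounds in (a).

The periodic extension of $\mu$ gives an interval of length $z$ a mass at most
$C\|\mu\|((z+\eps)^{2/5}+z)$ in absolute value. Integrating by parts and using $\eps\le r\le C$, we get
\begin{equation}\label{ker}
\|\partial_t^lp_t*\mu\|_{C^b}\le C(t+\eps^2)^{-3/10-b/2-l}\|\mu\|,\qquad l=0,1,
\end{equation}
for $b=0,1,2$, and by interpolation for $b=11/10$. The case $b=1$, $l=0$ completes (a).

For (b) let $T_1=T+1$ and $z^\rho_t=\int_\rho^{T_1}p_s*\Psi_{t-s}\,ds$, so that $z^0=z$. Since $\Psi$
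vanishes at negative times, the right derivative is
\begin{equation}\label{dz}
\partial_tz^\rho_t=p_\rho*(\Psi_{t-\rho}-\Psi_t)
+\int_\rho^{T_1}\partial_sp_s*(\Psi_{t-s}-\Psi_t)\,ds+p_{T_1}*\Psi_t .
\end{equation}
Take first $\rho=0$. By \eqref{ker} the integrand is bounded by $Cs^{-9/10}$, so $\partial_tz$ is
bounded. The part $s\le s_0$ of the integral is at most $Cs_0^{1/10}$. The remaining terms change by at
most $C(s_0)(|x-y|+(|t-t'|+\eps^2)^{2/5})$ between $(x,t)$ and $(y,t')$. This proves the
equicontinuity.

Now take $\rho=|t-t'|+\eps^2$. By \eqref{ker} and \eqref{dz},
$\|\partial_tz^\rho\|_{C^{11/10}}\le C\rho^{-9/20}$. So the increment of $z^\rho$ between $t$ and $t'$ has
norm at most $C\rho^{11/20}$. The increment of $z-z^\rho$ has norm at most
$C\rho^{2/5}\int_0^\rho s^{-17/20}\,ds\le C\rho^{11/20}$. \qed

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman, J. Wehr (1990) {\it Rounding effects of quenched randomness on first-order
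phase transitions}. Comm. Math. Phys. {\bf 130} 489--528.

\bibitem{BPRS} L. Bertini, E. Presutti, B. R\"udiger, E. Saada (1993) {\it Dynamical fluctuations at
the critical point: convergence to a nonlinear stochastic PDE}. Theory Probab. Appl. {\bf 38}.

\bibitem{BDS} M. Bramson, R. Durrett, G. Swindle (1989) {\it Statistical mechanics of crabgrass}.
Ann. Probab. {\bf 17} 444--481.

\bibitem{CDLP} L. Chariker, A. De Masi, J.L. Lebowitz, E. Presutti (2022) {\it Scaling limit of a
generalized contact process}. arXiv:2205.06423.

\bibitem{CL} L. Chariker, J.L. Lebowitz (2021) {\it Time evolution of a mean-field generalized contact
process}. arXiv:2108.00264.

\bibitem{Da} D.A. Dawson (1978) {\it Geostochastic calculus}. Canad. J. Statist. {\bf 6} 143--168.

\bibitem{Du} R.M. Dudley (1973) {\it Sample functions of the Gaussian process}. Ann. Probab. {\bf 1}
66--103.

\bibitem{GY} A. Gonz\'alez Casanova, J. Yang (2026) {\it From individual-based models to general
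stochastic reaction diffusion equations}. arXiv:2610.02669.

\bibitem{He} D. Henry (1981) {\it Geometric theory of semilinear parabolic equations}. Lecture Notes
in Mathematics 840, Springer.

\bibitem{LD} P. Le Doussal (2022) {\it Equivalence of mean-field avalanches and branching diffusions:
from the Brownian force model to the super-Brownian motion}. arXiv:2203.10512.

\bibitem{LW} P. Le Doussal, K.J. Wiese (2014) {\it An exact mapping of the stochastic field theory for
Manna sandpiles to interfaces in random media}. arXiv:1410.1930.

\bibitem{LXY} P.-S. Li, J. Xiong, X. Yang (2026) {\it Well-posedness and particle approximation for a
stochastic heat equation with density-dependent branching noise}. arXiv:2612.06210.

\bibitem{Mi} A.A. Middleton (1992) {\it Asymptotic uniqueness of the sliding state for charge-density
waves}. Phys. Rev. Lett. {\bf 68} 670--673.

\bibitem{MW} J.-C. Mourrat, H. Weber (2017) {\it Convergence of the two-dimensional dynamic Ising--Kac
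model to $\Phi^4_2$}. Comm. Pure Appl. Math. {\bf 70} 717--812.

\bibitem{MT} C. Mueller, R. Tribe (1995) {\it Stochastic p.d.e.'s arising from the long range contact
and long range voter processes}. Probab. Theory Related Fields {\bf 102} 519--545.

\bibitem{MGDL} M.A. Mu\~noz, G. Grinstein, R. Dickman, R. Livi (1996) {\it Critical behavior of systems
with many absorbing states}. Phys. Rev. Lett. {\bf 76} 451--454.

\bibitem{NU} {\it Pathwise nonuniqueness among nonnegative solutions to the density SPDE of
super-Brownian motion} (2026). Preprint, arXiv:2612.17220.

\bibitem{PR} N. Perkowski, T.C. Rosati (2019) {\it A rough super-Brownian motion}. arXiv:1905.05825.

\bibitem{VDMZ} A. Vespignani, R. Dickman, M.A. Mu\~noz, S. Zapperi (1998) {\it Driving, conservation,
and absorbing states in sandpiles}. Phys. Rev. Lett. {\bf 81} 5676--5679.

\bibitem{Y} L.C. Young (1936) {\it An inequality of the H\"older type, connected with Stieltjes
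integration}. Acta Math. {\bf 67} 251--282.

\end{thebibliography}
\end{document}
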